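# Consensus-and-Factorization Needs Exponentially Many Agents to Recover a Weak Shared Update

Claude

*Autonomous unpublished manuscript*

## Abstract

DeCAF combines Low-Rank Adaptation (LoRA) modules over a network by averaging their products and applying a truncated singular value decomposition (TSVD). Its analysis bounds the error of one truncation and then studies the untruncated recursion. We show that the two recursions can require exponentially different numbers of agents. Each agent holds a rank-$r$ adapter of size $d\times d$, whose factors contain a shared rank-one update and independent Gaussian noise. With pairwise exchanges on a hypercube, untruncated averaging recovers the update from $O(d/r)$ agents, whereas DeCAF needs $\exp(\Omega(\sqrt{d/r}))$. The lower bound holds for every rule that recombines the received factors according to their inner products. Within this class, the required depth is optimal in the dimension, rank, neighborhood size and signal strength, up to constants and an additive logarithm. One shared frozen vector restores a polynomial bound on the same network.

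## 1 Introduction

LoRA [1] fine-tunes a pre-trained matrix by adding a product $BA$ of rank $r$. When the data belong to many agents, their adapters must be combined. Averaging the factors [2] does not average the products, an effect that Saadati et al. [3] call model consensus interference. Their algorithm DeCAF averages the products over each neighborhood and restores rank $r$ by TSVD.

Two arguments in [3] support this design. Proposition 1 there bounds the error of a single TSVD by a quantity that increases with the neighborhood size. The proof of Theorem 2 there omits the TSVD, so that consensus becomes linear averaging. Neither argument measures how much information survives repeated truncation. We therefore ask: *if a shared update is visible in the network average but not within any neighborhood, how many agents does consensus-and-factorization need to find it?*

**Contributions.** We use schedules on which linear averaging is exact after $L$ rounds, with neighborhood sizes $m_1,\dots,m_L$ and $N=m_1\cdots m_L$ agents. At constant signal strength,

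$$
\text{linear averaging succeeds if }\prod_l\sqrt{m_l}\gtrsim\sqrt{d/r},
\qquad
\text{DeCAF fails if }\sum_l\sqrt{m_l}\lesssim\sqrt{d/r}.
$$

Our results, compared in Table 1, are as follows.

1. We prove the failure statement for all *basis-free* rules, even if they exchange unlimited side information computed from inner products (Theorem 1).
2. We show that a complete graph, or a shared frozen vector, removes the exponential cost (Proposition 1).
3. We construct a randomized variant of TSVD that matches the lower bound (Theorem 2).

**Table 1.** Agents needed for constant overlap with the shared update, when the signal strength is a large constant and $r\le d/\log^2 d$.

| Method | Network | Message size | Agents |
|---|---|---|---|
| Untruncated averaging | hypercube | $d^2$ | $O(d/r)$ |
| DeCAF | complete | $2dr$ | $O(d/r)$ |
| Shared frozen vector | hypercube | $2d$ | $O(d^2/r)$ |
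| **DeCAF** | hypercube | $2dr$ | $\exp(\Omega(\sqrt{d/r}))$ |
| **Best basis-free rule** | hypercube | $2dr$ | $\exp(\Theta(\sqrt{d/r}))$ |

## 2 Related Works

**Aggregation of LoRA modules.** Product averaging followed by SVD appears in FlexLoRA [4]. Chen et al. [5] account for its truncation error in convergence upper bounds. Later work argues for aggregation that does not depend on the choice of factorization [6], and computes the truncation in small coordinate spaces [7]. Freezing a common factor [3, 8] makes aggregation linear. Our question concerns the statistical cost of composing many truncations.

**Distributed eigenvector estimation.** Our model is a two-factor spiked covariance model [9]. The closest statistical results study one-shot aggregation by sign fixing [10], projector averaging [11] and Procrustes alignment [12]. The closest results on repeated merging concern hierarchical SVD [13] and Frequent Directions [14]. Their deterministic bounds scale with the energy outside the leading subspace, which in our model dominates the signal. We are not aware of an earlier superpolynomial sample lower bound for hierarchical merging in this model.

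**Proof techniques.** Simchowitz et al. [15] prove query lower bounds for PCA by tracking likelihoods on the event that all earlier overlaps are small. We use a similar restriction. The quantity we propagate through the network is the strong log-concavity of a posterior distribution.

## 3 Preliminaries and Problem Formulation

**Consensus and factorization.** Agent $i$ holds $X^i=B^iA^i$, with $B^i\in\mathbb R^{d\times r}$ and $A^i\in\mathbb R^{r\times d}$. The communication step of DeCAF is

$$
X^i\leftarrow\mathcal T_r\Big(\sum_{j\in Nb(i)}\pi_{ij}X^j\Big),\tag{1}
$$

where $\mathcal T_r$ is the rank-$r$ TSVD. We study repeated applications of (1), with no gradient steps between them. We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm. The letters $c,C$, with or without subscripts, denote positive absolute constants.

**Problem formulation.** The agents seek an update determined by unknown unit vectors $u,v\in\mathbb R^d$.

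**Assumption 1.** For some $\theta>0$, the initial factors are

$$
B^i=\sqrt\theta\,u g_i^\top+Z_i,\qquad (A^i)^\top=\sqrt\theta\,v g_i^\top+Z_i',
$$

where all entries of $g_i\in\mathbb R^r$ and $Z_i,Z_i'\in\mathbb R^{d\times r}$ are independent standard Gaussians.

Each agent thus stores the update along its own latent direction $g_i$, and each product is an unbiased estimate of $X_*=\theta r\,uv^\top$. Put $s=1+2\theta$, and let $\bar X$ be the average of the initial products.

**Assumption 2.** Agents are indexed by $[m_1]\times\dots\times[m_L]$, with all $m_l\ge2$. In round $l$, a neighborhood consists of the $m_l$ agents that agree outside coordinate $l$. The weights are $1/m_l$.

Every round has a symmetric doubly stochastic mixing matrix, and the product of the $L$ matrices computes the exact average. Taking $L=1$ gives the complete graph. Taking all $m_l=2$ gives dimension exchange on the hypercube [16].

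## 4 Main Results

All proofs are in Appendix A.

**Lower bound.** We first specify the rules to which it applies.

**Definition 1 (Basis-free rule).** An agent holds two matrices $U,V\in\mathbb R^{d\times r}$ with orthonormal columns, called frames, and a record $R$.

- In round $0$, its inputs are $\mathbf U=B^i/\sqrt d$ and $\mathbf V=(A^i)^\top/\sqrt d$. In later rounds, $\mathbf U$ and $\mathbf V$ concatenate the frames of its neighborhood.
- Its new record contains all records received, the Gram matrices $G^u=\mathbf U^\top\mathbf U$ and $G^v=\mathbf V^\top\mathbf V$, and a fresh private random seed.
- Its new frames are $U=\mathbf U J^u$ and $V=\mathbf V J^v$, and its adapter is $X=UKV^\top$. Here $J^u,J^v,K$ are arbitrary measurable functions of the record that keep the frames orthonormal.

The agent's *overlap* is $\mathrm{ov}=\frac12(|U^\top u|^2+|V^\top v|^2)$.

The rule may depend on the agent, the round and $\theta$. The class includes factor averaging, Procrustes alignment between neighbors, singular value shrinkage, and selection of the most promising neighbor.

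**Lemma 1.** *DeCAF is basis-free. After round $L$, all its agents hold the same product, which further applications of (1) leave unchanged.*

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is an absolute constant $c>0$ such that, if*

$$
\sum_{l=1}^L\sqrt{m_l}\le\frac cs\sqrt{\frac dr},\tag{2}
$$

*then under every basis-free rule, each agent ends with*

$$
\mathbb E[\mathrm{ov}]\le\delta:=\frac{2sr}{d}+\exp\Big(-\frac{\sqrt{rd}}{32s}\Big).
$$

A single agent starts with overlap of order $sr/d$. For constant $\theta$, the entire network therefore improves on one agent by at most a constant factor.

**Corollary 1.** *Under (2), the consensus value $X$ of DeCAF satisfies*

$$
\mathbb E\|X-X_*\|^2\ge(1-\delta)\|X_*\|^2 .
$$

*With equal neighborhood sizes $m$, this holds whenever $N\le m^{c\sqrt{d/(mr)}/s}$.*

**Rank and neighborhood size.** The zero adapter has error $\|X_*\|^2$, so in this regime DeCAF does essentially no better than making no update. Escaping (2) with equal neighborhoods requires

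$$
mr>\frac{c^2d}{(s\log_2N)^2}.
$$

With constant $\theta$, bounded degree and polynomially many agents, the rank must therefore be $\Omega(d/\log^2d)$. Small neighborhoods are the obstacle here, although they are favored by the one-step bound in [3].

**Polynomial recovery.** The same data suffice if one removes the repeated truncation or supplies a common reference.

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $\theta\ge1$.*

*(a) If $Nr\ge d$, both $X=\bar X$ and $X=\mathcal T_r(\bar X)$ satisfy $\mathbb E\|X-X_*\|\le C\sqrt{d/(Nr)}\,\|X_*\|$.*

*(b) Let the agents share a standard Gaussian vector $a_0$ and average the vectors $X^ia_0$ and $(X^i)^\top a_0$. For each $\eta\in(0,1)$ there is a constant $C(\eta)$ with the following property. If $Nr\ge C(\eta)(1+d/\theta)^2$, then with probability at least $1-\eta$ the normalized averages are within $\eta$ of $\pm u$ and $\pm v$.*

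Part (b) is a standard linear sketch. It applies the idea of the frozen factor in DLoRA-FA [3] to both sides, and in this model it is exponentially better than DeCAF.

**Optimality.** The depth in Theorem 1 has the correct order.

**Theorem 2.** *There are absolute constants $c_0,C>0$ with the following property. Let Assumptions 1 and 2 hold with all $m_l=m$, $\theta\ge C$ and $mr\le d/C$. If*

$$
L\ge C\Big(\frac1\theta\sqrt{\frac d{mr}}+\log d\Big),
$$

*then some basis-free rule achieves $\mathbb E[\mathrm{ov}]\ge c_0$. The rule transmits only the two frames.*

Whenever the first term dominates, the optimal number of agents therefore satisfies

$$
\log N=\Theta\Big(\frac{\log m}{\theta}\sqrt{\frac d{mr}}\Big).
$$

**Other networks and initial states.** The proof of Theorem 1 uses only the tree of states on which an agent depends. It also covers the fixed directed de Bruijn network on $N=m^L$ agents, in which $i$ receives from $mi,\dots,mi+m-1$ modulo $N$.

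From Assumption 1, the proof uses two properties. The vector $(B^\top u,Av)$ is a centered Gaussian with covariance at most $sI$, where $s\ge1$. The remaining coordinates are standard Gaussians independent of it. Both properties also hold after $\tau$ local gradient steps of size $\alpha\in(0,1)$ on the loss $-u^\top BAv$, starting from independent standard Gaussian factors. Each step acts on $(B^\top u,Av)$ with eigenvalues $1\pm\alpha$, so one can take $s=(1+\alpha)^{2\tau}$.

**Limitations.** Our results concern the merging of independent adapters. They do not refute a convergence rate for training with interleaved gradient steps, and a shared initialization can act as a common reference. Fixed sparse undirected networks, whose agents repeatedly receive correlated states, are not covered. For DeCAF itself on the hypercube we prove only the lower bound. The constants are not optimized.

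## 5 Conclusions and Broader Impact

Repeated truncation can turn a polynomial requirement on the number of agents into an exponential one, even on a schedule that averages exactly. Replacing TSVD by another basis-free rule does not remove this cost. Designers who want a network to discover updates too weak for any neighborhood to detect should consider a shared reference or much larger neighborhoods.

## A Additional Analysis

### A.1 Auxiliary results

Call a law *$a$-concave* if it has a density $f$ for which $f(y)e^{a|y|^2/2}$ is log-concave. We use three standard facts.

**(F1)** [17] Let $a>0$. Products of $a$-concave laws are $a$-concave. The image of an $a$-concave law under a surjective linear map $M$ is $(a/\|M\|^2)$-concave. An $a$-concave law has covariance at most $I/a$.

Suppose that such a law on $\mathbb R^p$ is even. Applying the covariance bound to its exponential tilts gives $\mathbb E e^{\langle t,y\rangle}\le e^{|t|^2/(2a)}$. Averaging over $t\sim\mathcal N(0,aI/2)$ gives $\mathbb Ee^{a|y|^2/4}\le2^{p/2}$. Thus

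$$
\mathbb E|y|^2\le p/a,\qquad \Pr(|y|^2>\varepsilon)\le2^{p/2}e^{-a\varepsilon/4}.\tag{3}
$$

**(F2)** [18] Let $\Gamma$ be a $(d-1)\times n$ standard Gaussian matrix, with $n\le d-1$. Then $H=\Gamma^\top\Gamma$ has density proportional to $\det(H)^{(d-n-2)/2}e^{-\operatorname{tr}H/2}$ on $H\succ0$.

**(F3)** [19] With probability at least $1-2e^{-t^2/2}$, all singular values of $\Gamma$ are within $\sqrt n+t$ of $\sqrt{d-1}$.

**Lemma 2.** *Let $W$ be either $\Gamma/\sqrt d$ or a concatenation of independent uniform frames in $\mathbb R^{d-1}$ with $n$ columns in total. Then $\omega(W):=\min\{1,\|W^\top W-I\|\}$ satisfies*

$$
\Pr\big(\omega(W)>32\sqrt{n/d}+16t/\sqrt d\big)\le2e^{-t^2/2}.
$$

*Proof.* Put $x=(2\sqrt n+t)/\sqrt d$. We may assume $x\le1/2$. On the event in (F3), the singular values of $\Gamma/\sqrt d$, and of each of its column blocks, lie in $[1-x,1+x]$.

Realize the uniform frames as $\Gamma_j(\Gamma_j^\top\Gamma_j)^{-1/2}$. In both cases the singular values of $W$ then lie between $(1-x)/(1+x)$ and its reciprocal. Hence $\omega(W)\le4x/(1-x)^2\le16x$. ∎

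### A.2 Proof for Theorem 1

The final state of an agent is the root of a tree. A node at level $l\ge1$ has $m_l$ children, whose subtrees are independent. There are $N$ leaves and at most $2N$ nodes.

Set $m_0=1$. For a node $x$ at level $l$, put $n_x=m_lr$ and $\varepsilon_x=\sqrt{n_x/d}$. By (2), the sum $\bar\varepsilon$ of the $\varepsilon_x$ along a root-to-leaf path is at most $2c/s$. We take $c$ small enough that $\bar\varepsilon\le1/(28s)$.

Define the input and output signals of $x$ by

$$
y_x=(y^u,y^v)=(\mathbf U^\top u,\mathbf V^\top v),\qquad z_x=(z^u,z^v)=(U^\top u,V^\top v).
$$

Let $\mathcal H_x$ consist of the record $R_x$ and all input signals in the subtree of $x$. Let $E_x$ be the event that $|y_w|^2\le\varepsilon_w$ for every node $w$ of that subtree, including $x$.

**Step 1: The noise remains uniform.** Write

$$
U=u(z^u)^\top+W^u\big(I-z^u(z^u)^\top\big)^{1/2},\tag{4}
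$$

where $W^u$ is a frame in $u^\perp$, and define $W^v$ similarly.

Apply to all leaves below $x$ an orthogonal map fixing $u$ on the $B$ side, and one fixing $v$ on the $A$ side. This preserves the law of the leaves and the value of $\mathcal H_x$, while rotating $W^u$ and $W^v$. Hence these frames are uniform, independent of each other, and independent of $\mathcal H_x$.

The decomposition is nondegenerate almost surely. Indeed, by induction, the projection of $\mathbf U$ onto $u^\perp$ has full column rank. This gives $G^u\succ0$ and $|z^u|<1$, and likewise on the other side.

**Step 2: The likelihood of a Gram matrix.** Condition on $y_x$ and on the histories of the children. Then $G^u$ and $G^v$ are independent. Consider $G=G^u$, and abbreviate $y=y^u$, $n=n_x$ and $\varepsilon=\varepsilon_x$.

At an internal node, $y$ has one block $y_j$ for each child. By (4),

$$
G=yy^\top+DW^\top WD,\qquad D=\operatorname{diag}_j\big((I-y_jy_j^\top)^{1/2}\big),\tag{5}
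$$

where $W$ concatenates independent uniform frames. Thus $G-yy^\top$ has the law in (F2), conditioned on having diagonal blocks $I-y_jy_j^\top$.

Under (F2), the diagonal blocks are independent. Dividing the joint density by their densities cancels the exponential factors. Also, $\det(G-yy^\top)=\det(G)(1-y^\top G^{-1}y)$. Up to a factor independent of $y$, the likelihood is therefore

$$
\ell(y)=(1-y^\top G^{-1}y)_+^{(d-n-2)/2}\prod_j(1-|y_j|^2)^{-(d-r-2)/2}.
$$

At a leaf, $G=yy^\top+W^\top W$ with $W=\Gamma/\sqrt d$, and (F2) gives

$$
\ell(y)=(1-y^\top G^{-1}y)_+^{(d-n-2)/2}\,e^{d|y|^2/2}.
$$

We claim that on the convex set $\{|y|^2\le\varepsilon,\ y^\top G^{-1}y<1\}$,

$$
\nabla^2(-\log\ell)\succeq-d\,(5\varepsilon+\|G-I\|)\,I.\tag{6}
$$

Since $(n+2)/d\le3\varepsilon^2\le\varepsilon$, the first factor of $\ell$ contributes at least

$$
(d-n-2)G^{-1}\succeq d(1-\varepsilon-\|G-I\|)I .
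$$

At a leaf, the second factor contributes $-dI$. At an internal node, it contributes at least $-d(1+\varepsilon)(1-\varepsilon)^{-2}I\succeq-d(1+4\varepsilon)I$, because $\varepsilon\le1/8$. Adding the contributions proves (6). The leading terms $dI$ cancel, which is why a merge reveals so little.

**Step 3: Propagation of concavity.** Put $\Delta_x=\max\{\|G^u-I\|,\|G^v-I\|\}$. Define functions of the record by

$$
\kappa_x^-=\begin{cases}1/s,&x\text{ a leaf},\\ \min_{w\text{ child of }x}\kappa_w,&\text{otherwise},\end{cases}
\qquad
\kappa_x=\kappa_x^--5\varepsilon_x-2\Delta_x .
$$

**Lemma 3.** *(a) Condition on $R_w$ and $E_w$ for all children $w$ of $x$. Then $y_x$ is even, and it is $d\kappa_x^-$-concave whenever $\kappa_x^->0$.*

*(b) Condition on $R_x$ and $E_x$. Then $z_x$ is even, and it is $d\kappa_x$-concave whenever $\kappa_x>0$.*

*Proof.* Negating both factors of every leaf preserves their law, all records and all events $E_w$. It negates all signals, which proves evenness.

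For concavity, we use induction. At a leaf, $y_x$ is Gaussian with covariance at most $(s/d)I$, which gives (a). At an internal node, (a) follows from (b) for the independent children.

To deduce (b), suppose that $\kappa_x>0$. Condition further on $G^u$, $G^v$, the independent seed, and the event $|y_x|^2\le\varepsilon_x$. Bayes' formula multiplies the density in (a) by the two likelihoods and by the indicator of a ball. By (6), the resulting law of $y_x$ is $d(\kappa_x^--5\varepsilon_x-\Delta_x)$-concave.

The matrices $J^u,J^v$ are now fixed. Since $(J^u)^\top G^uJ^u=I$, we have $\|J^u\|^{-2}\ge1-\Delta_x$, and similarly for $J^v$. By (F1), the vector $z_x=((J^u)^\top y^u,(J^v)^\top y^v)$ is concave with parameter

$$
d(\kappa_x^--5\varepsilon_x-\Delta_x)(1-\Delta_x)\ge d\kappa_x,
$$

where we used $\kappa_x^-\le1$. ∎

**Step 4: Noise along paths.** Let $\omega_x$ be the larger of $\omega(W)$ over the two sides, for the matrices $W$ in Step 2. It is a function of $\mathcal H_x$. By Step 1, it is independent of the children's histories. The variables $\omega_x$ along any path are therefore independent.

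Put $\lambda=\sqrt{rd}$. Integrating the tail bound in Lemma 2, and using $r\le\lambda\varepsilon_x$, gives

$$
\mathbb Ee^{\lambda\omega_x}\le e^{32\lambda\varepsilon_x+Cr}\le e^{C_1\lambda\varepsilon_x}.
$$

Let $\Omega$ be the event that $\sum\omega_x\le1/(8s)$ on every root-to-leaf path. Markov's inequality and a union bound give

$$
\Pr(\Omega^c)\le N\exp\big(C_1\lambda\bar\varepsilon-\lambda/(8s)\big).\tag{7}
$$

By (5),

$$
G-I=\big(yy^\top-\operatorname{diag}_j(y_jy_j^\top)\big)+D(W^\top W-I)D.
$$

The first term is a difference of positive semidefinite matrices of norm at most $|y|^2$. Hence $\Delta_x\le|y_x|^2+\omega_x$ on $\Omega$. The same bound holds at leaves. Consequently, on $\Omega\cap E_x$,

$$
\kappa_x\ge\frac1s-7\bar\varepsilon-\frac1{4s}\ge\frac1{2s}.\tag{8}
$$

**Step 5: Conclusion.** Suppose that $\Omega$ holds and $E_{\rm root}$ fails. Then some node $x$ has $|y_x|^2>\varepsilon_x$, while $E_w$ holds for all its children. By (8), this node has $\kappa_x^-\ge1/(2s)$.

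For a fixed $x$, Lemma 3(a) and (3) bound the probability of these three conditions, without conditioning on $\Omega$, by

$$
2^{n_x}e^{-d\varepsilon_x/(8s)}\le e^{-d\varepsilon_x/(16s)}\le e^{-\lambda/(16s)}.
$$

Here we used $n_x=d\varepsilon_x^2$ and $\varepsilon_x\le1/(16s)$.

Let $F=E_{\rm root}\cap\{\kappa_{\rm root}\ge1/(2s)\}$. The quantity $\lambda\bar\varepsilon=r\sum_{l=0}^L\sqrt{m_l}$ exceeds both $\log N$ and $\log3$. Combining (7), (8) and a union bound over the nodes gives

$$
\Pr(F^c)\le\exp\big((C_1+2)\lambda\bar\varepsilon-\lambda/(16s)\big)\le e^{-\lambda/(32s)}
$$

for sufficiently small $c$.

Finally, Lemma 3(b) and (3) give $\mathbb E[|z_{\rm root}|^2\mathbf 1_F]\le4sr/d$. Since $\mathrm{ov}=|z_{\rm root}|^2/2\le1$, the theorem follows. ∎

### A.3 Proof for Lemma 1 and Corollary 1

The initial product is $\mathbf U(dI)\mathbf V^\top$. Inductively, a neighborhood average is $\mathbf U\mathbf K\mathbf V^\top$, where $\mathbf K=\operatorname{diag}_j(\pi_{ij}K_j)$. In either case it has the form

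$$
\big[\mathbf U(G^u)^{-1/2}\big]\,\big[(G^u)^{1/2}\mathbf K(G^v)^{1/2}\big]\,\big[\mathbf V(G^v)^{-1/2}\big]^\top .
$$

The outer factors are isometries, after restriction to the ranges of the Gram matrices if these are singular. The TSVD is therefore obtained from the middle factor, which is a function of the record. We break any ties by a fixed rule on that factor.

After round $l$, agents that differ only in their first $l$ coordinates hold the same product. Consensus is thus reached at round $L$, and a common product of rank at most $r$ is fixed by (1).

For the corollary, note that $(I-UU^\top)X=0$. Hence $\|X-X_*\|^2\ge(1-|U^\top u|^2)\|X_*\|^2$. Average this with the corresponding inequality for $V$, and apply Theorem 1. ∎

### A.4 Proof for Proposition 1

The matrix $\bar X/r$ is an off-diagonal block of the sample covariance of $Nr$ independent Gaussian vectors $(b,a)\in\mathbb R^{2d}$. Their covariance has norm $s\le3\theta$.

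For $n\ge p/2$ centered Gaussian samples in $\mathbb R^p$, the sample covariance satisfies $\mathbb E\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\sqrt{p/n}$ [20, Theorem 4.7.1]. This proves (a) for $\bar X$. The claim for $\mathcal T_r(\bar X)$ follows from

$$
\|\bar X-\mathcal T_r(\bar X)\|=\sigma_{r+1}(\bar X)\le\|\bar X-X_*\|.
$$

In (b), the agents obtain $\bar Xa_0$ and $\bar X^\top a_0$ exactly. We have

$$
\mathbb E|(\bar X-X_*)a_0|^2=\mathbb E\|\bar X-X_*\|_F^2\le\frac rN\,\mathbb E|b|^2|a|^2\le\frac{3r(d+\theta)^2}{N}.
$$

Also, $X_*a_0=\theta r\langle v,a_0\rangle u$, and $\Pr(|\langle v,a_0\rangle|<\eta/4)\le\eta/4$. Markov's inequality gives the claim for $u$, with failure probability at most $\eta/2$. The argument for $v$ is the same. ∎

### A.5 Proof for Theorem 2

We run the same rule on each side, and analyze the side of $v$. Write $q(S)$ for the squared length of the projection of $v$ onto a subspace $S$. Put $h=\lfloor m/2\rfloor$, $n=hr$ and $\varepsilon=\sqrt{n/d}$. By hypothesis, we may take $\varepsilon$ small and $d$ large.

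**The rule.** Let $S_1$ be the span of the first $h$ received frames, and $S_2$ the span of the next $h$. Let $a_i\in S_1$ and $b_i\in S_2$ be their principal vectors, with cosines $\rho_1\ge\dots\ge\rho_n$.

Set $\gamma=1/(C_2\varepsilon)$, with $C_2$ chosen below. Draw independent signs $\sigma_i$ with means $\min\{1,\gamma\rho_i\}$, and let

$$
S=\operatorname{span}\{a_i+\sigma_ib_i:i\le n\}.
$$

Output a uniformly random $r$-dimensional subspace of $S$. Taking every sign positive would give the leading $n$-dimensional eigenspace of the sum of the two projectors.

All subspaces produced have laws invariant under orthogonal maps fixing $v$. As in (4), their noise frames can be taken uniform and independent of their overlaps.

Let $q_j=q(S_j)$ and $\mu=\mathbb Eq_1$. We maintain the bound

$$
\mathbb Eq_1^2\le100\mu^2.\tag{9}
$$

**Step 1: Initialization.** Let $\phi(x)=x/(1+x)$. If $W$ has independent columns in $v^\perp$, the Sherman–Morrison formula gives

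$$
q\big(\operatorname{span}(W+vy^\top)\big)=\phi\big(y^\top(W^\top W)^{-1}y\big).\tag{10}
$$

In the first round, it follows that $q_1=\phi(Y)$, where $Y=(1+\theta)\chi_n^2/\chi_{d-n}^2$ with independent numerator and denominator [18]. Its mean $\bar Y$ is at least $\theta\varepsilon^2$, and $\mathbb EY^2\le4\bar Y^2$.

Cauchy–Schwarz gives

$$
\mu\ge\frac{\bar Y^2}{\bar Y+\mathbb EY^2}\ge\frac{\bar Y}{1+4\bar Y}\ge\frac15\min\{\theta\varepsilon^2,1\}.
$$

Moreover, $\mathbb Eq_1^2\le\min\{1,4\bar Y^2\}\le36\mu^2$, which proves (9) initially.

**Step 2: The gain from the signs.** The vectors $(a_i+\sigma_ib_i)/\sqrt{2(1+\sigma_i\rho_i)}$ are orthonormal, and $\sigma_i=-1$ requires $\rho_i<1/\gamma$. Put $P=\frac12\sum_i\langle a_i+\sigma_ib_i,v\rangle^2$. Then

$$
P\le\tfrac12(\sqrt{q_1}+\sqrt{q_2})^2\le q_1+q_2,
\qquad
(1-\rho_1)P\le q(S)\le\frac P{1-1/\gamma}.\tag{11}
$$

Condition on $q_1,q_2$, and put $t=\sqrt{q_1q_2}$. Choose frames $V_j$ of $S_j$ with $V_j^\top v=\sqrt{q_j}\,e_1$. Then

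$$
M:=V_1^\top V_2=te_1e_1^\top+Z,
$$

where $Z$ and $-Z$ have the same law. Lemma 2 gives $\mathbb E\|Z\|\le C\varepsilon$. Choose $C_2$ so that $\|Z\|\le1/(2\gamma)$ with probability at least $1/2$.

Consider the even, convex, differentiable function

$$
\Phi(M)=\max_{\|O\|\le1}\Big(\langle O,M\rangle-\frac{\|O\|_F^2}{2\gamma}\Big).
$$

Its gradient replaces each singular value $\rho$ of $M$ by $\min\{1,\gamma\rho\}$. Therefore, with $f(x)=\mathbb E\Phi(xe_1e_1^\top+Z)$,

$$
\mathbb E[P\mid q_1,q_2]=\tfrac12(q_1+q_2)+tf'(t).
$$

Evenness gives $f'(0)=0$. For every $Z$, the derivative of $\Phi(xe_1e_1^\top+Z)$ is nondecreasing in $x$. When $\|Z\|\le1/(2\gamma)$, it increases at rate $\gamma$ on $[0,1/(2\gamma)]$. Hence $f'(t)\ge\min\{\gamma t/2,1/4\}$.

By (9) and the Paley–Zygmund inequality, $t\ge\mu/2$ with probability at least $400^{-2}$. Also, $\rho_1\le t+\|Z\|$ and $(q_1+q_2)t\le q_1^2+q_2^2$. Thus (11) yields

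$$
\mathbb Eq(S)\ge\mu+c_1\mu\min\{\mu/\varepsilon,1\}-C(\varepsilon\mu+\mu^2).\tag{12}
$$

We also have $\mathbb EP\le2\mu$. Expanding the square of the first bound in (11) and using Cauchy–Schwarz gives

$$
\mathbb EP^2\le\tfrac12\mathbb Eq_1^2+\tfrac32\mu^2+2\mu(\mathbb Eq_1^2)^{1/2}\le71.5\mu^2.
$$

**Step 3: Passing to the next round.** Selecting a random $r$-dimensional subspace multiplies $q(S)$ by an independent variable in $[0,1]$ with mean $1/h$. Let $p_1,\dots,p_h$ be the overlaps of $h$ independent outputs, and put $Q=\sum_jp_j$. For small $\varepsilon$,

$$
\mathbb EQ=\mathbb Eq(S),\qquad
\mathbb EQ^2\le\mathbb E[q(S)^2]+(\mathbb Eq(S))^2\le80\mu^2 .
$$

Let $q'$ be the overlap of their span. Apply (10), with $W$ the concatenation of their noise frames and $|y|^2=\sum_jp_j/(1-p_j)$. The variable $\omega=\omega(W)$ is independent of $Q$. The function $\phi$ is increasing, concave and subadditive, and $\phi(x)\ge x-x^2$. Consequently,

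$$
Q(1-\omega)-Q^2\le q',\qquad q'\le\frac Q{1-\omega}\ \text{ if }\omega<1.
$$

Since $\mathbb E\omega\le C\varepsilon$, the mean $\mu'=\mathbb Eq'$ also satisfies the lower bound (12), with a larger $C$.

Choose $C_3$ large and $c_2$ small. For small $\varepsilon$ and $C_3\varepsilon^2\le\mu\le c_2$, the loss in (12) is at most half the gain. Hence

$$
\mu'\ge\mu+\tfrac12c_1\mu\min\{\mu/\varepsilon,1\}.\tag{13}
$$

Lemma 2 gives $\Pr(\omega>0.04)\le2e^{-cd}\le\mu^2$. Therefore

$$
\mathbb E(q')^2\le\frac{80\mu^2}{0.96^2}+\mu^2\le100(\mu')^2,
$$

so (9) is preserved.

**Step 4: Stopping.** For $\theta\ge5C_3$, Step 1 gives $\mu\ge C_3\varepsilon^2$ initially. While $\mu\le\varepsilon$, inequality (13) decreases $1/\mu$ by at least $c/\varepsilon$ per round. This phase lasts $O(1+1/(\theta\varepsilon))$ rounds. Afterwards $\mu$ grows geometrically, and it reaches $c_2$ within $O(\log d)$ further rounds.

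In the first round with $\mu\ge c_2$, output a subspace containing $a_1$ instead. Retain it in all remaining rounds.

With probability at least $c_2^2/8$, we have $q_1,q_2\ge c_2/2$ and $\|Z\|\le t/4$. On this event, the leading left singular vector $\xi$ of $M$ satisfies

$$
t|\xi_1|+\|Z\|\ge\rho_1\ge t-\|Z\|,
$$

so $|\xi_1|\ge1/2$. It follows that $\langle a_1,v\rangle^2=q_1\xi_1^2\ge c_2/8$. The same argument applies to $u$, and the theorem holds with $c_0=c_2^3/64$. ∎
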